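# The Price of Stability in Learning Linear Dynamical Systems from Centered Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear Dynamical System (LDS) is usually learned by subtracting the mean of a sequence and fitting a transition matrix by least squares. We ask how much the reconstruction error must grow, in the worst case, if this matrix is required to have spectral radius at most 1. For centered sequences of $\tau$ states spanning $\mathbb R^n$, the relative increase is at most $(\tau-1)^2/(4\tau)$. A closed-form estimator achieves this bound. As a bound for all $n$, it is exact when $\tau\equiv1\pmod4$. We then determine the worst case asymptotically: if $n/\tau\to\alpha<1$, it is $(\Gamma(\alpha)+o(1))\tau$ for an explicit function $\Gamma$. This function starts at $\varphi^{-5}$, where $\varphi$ is the golden ratio. It equals $\alpha(1-\alpha)$ on $[1-1/\sqrt2,\,1/2]$ and $1/4$ beyond. A second non-iterative estimator attains this asymptotic optimum.

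## 1 Introduction

LDSs are a standard model for video and other time series. The usual subspace algorithm [Doretto *et al.*, 2003] centers the observations, extracts states by PCA, and computes the Least-Square (LS) transition matrix. This matrix may be unstable. Imposing stability on the LS objective gives a non-convex problem.

Many methods address this problem. They include zero-padding [Maciejowski, 1995], the norm-constrained program LB-1 [Lacy and Bernstein, 2002], constraint generation [Siddiqi *et al.*, 2007], optimization over a parametrization of stable matrices [Gillis *et al.*, 2019; Mamakoukas *et al.*, 2020], and spectral clipping [Guo *et al.*, 2024]. The estimator of [Jongeneel *et al.*, 2023] has statistical guarantees when a stable stochastic system generates the data. We know of no method with a bound on its loss relative to LS that holds for every sequence.

Our starting point is [Huang *et al.*, 2016]. That paper uses the centering of the states to bound the spectral radius of the LS solution. It derives the Zero-Padding (ZP), Bound-Normalizing (BN), Weighted-Least-Square (WLS) and diagonal WLS (DWLS) methods, and compares them by their normalized error, the relative increase over the LS error. We ask: *how large can the normalized error of the best stable matrix be?* We call this worst case the price of stability.

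Without centering the price is infinite, because LS fits $x_t=2^t$ exactly. The closest earlier hint that centering changes the answer is in [Chen *et al.*, 2012]: when $n=\tau-1$, mean subtraction forces the fitted eigenvalues to be roots of unity.

This paper makes three contributions for centered sequences.

i) We show that Cyclic Padding (CP), which appends the first state to the sequence, has normalized error at most $(\tau-1)^2/(4\tau)$. In contrast, ZP, BN, DWLS, LB-1 and spectral clipping have unbounded normalized error already for $n=2$ and $\tau=4$.

ii) We develop a Polar Correction (PC) method with normalized error at most $\tau\Gamma(k/\tau)+5\tau^{2/3}$, where $k$ counts the unstable LS eigenvalues.

iii) We prove matching lower bounds against all stable matrices. The CP bound is the exact price when $\tau=2n+1$ and $n$ is even. The PC bound with $k=n$ is asymptotically the price whenever $n/\tau\to\alpha<1$. Thus even a global solution of the non-convex problem has the same leading worst-case error as PC.

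Section 2 fixes notation. Section 3 analyzes CP and introduces $\Gamma$. Section 4 presents PC, Section 5 constructs the worst-case sequences, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Linear Dynamical Systems

Throughout, $\mathbf X=[\mathbf x_1,\dots,\mathbf x_\tau]\in\mathbb R^{n\times\tau}$ satisfies

$$\operatorname{rank}\mathbf X=n,\qquad \sum\nolimits_{t=1}^\tau\mathbf x_t=\mathbf 0,\qquad 1\le n\le\tau-2. \tag{1}$$

Up to an orthogonal change of basis, these are exactly the state sequences that the subspace algorithm produces for such $n$. One common mean is subtracted from all frames. Fitting an intercept [Hirsh *et al.*, 2020] is a different model, which we do not treat.

Let $\mathbf X_0$ and $\mathbf X_1$ omit the last and the first column of $\mathbf X$, respectively. Define

$$J(\mathbf A)=\|\mathbf X_1-\mathbf A\mathbf X_0\|_F,\qquad \mathbf G=\mathbf X\mathbf X^{\rm T},\qquad h=\mathbf x_\tau^{\rm T}\mathbf G^{-1}\mathbf x_\tau .$$

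By Eq. (1), $\mathbf X_0$ has rank $n$, so $h<1$. The LS solution $\mathbf A_l$ is the unique minimizer of $J$, and we write $J_l=J(\mathbf A_l)$.

Let $\Omega$ be the set of $\tau$-th roots of unity, and let $\langle\cdot\rangle$ denote the average over $\Omega$. For a scalar or vector function $w$ on $\Omega$, put $\sigma^2(w)=\langle\|w-\langle w\rangle\|^2\rangle$. Note that $\sigma$ is a seminorm.

Set $\hat{\mathbf x}(\omega)=\sum_t\mathbf x_t\omega^{-t}$. Centering means $\hat{\mathbf x}(1)=\mathbf 0$. Since

$$(\omega\mathbf I-\mathbf A)\hat{\mathbf x}(\omega)=(\mathbf x_1-\mathbf A\mathbf x_\tau)+\sum\nolimits_{t<\tau}(\mathbf x_{t+1}-\mathbf A\mathbf x_t)\omega^{-t},$$

Parseval's identity gives

$$J(\mathbf A)=\sigma\big((\omega\mathbf I-\mathbf A)\hat{\mathbf x}\big). \tag{2}$$

Integrals are taken over the unit circle $z=e^{i\theta}$ with respect to $d\theta/2\pi$. We write $s_+=\max(s,0)$.

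### 2.2 The Price of Stability

As in [Huang *et al.*, 2016], a real matrix is *stable* if $\rho(\mathbf A)\le1$, and its normalized error is $e(\mathbf A)=(J^2(\mathbf A)-J_l^2)/J_l^2$. The *price of stability* is

$$\Pi(n,\tau)=\sup_{\mathbf X}\ \min_{\rho(\mathbf A)\le1}e(\mathbf A).$$

The supremum is over sequences satisfying Eq. (1) with $J_l>0$. Theorem 1 will show that $\mathbf A_l$ is stable whenever $J_l=0$.

## 3 Reconstruction Error Analysis on Centered Sequences

### 3.1 Cyclic Padding

ZP appends $\mathbf x_{\tau+1}=\mathbf 0$ before applying LS. CP appends $\mathbf x_{\tau+1}=\mathbf x_1$ instead, which gives

$$\mathbf A_c=(\mathbf X_1\mathbf X_0^{\rm T}+\mathbf x_1\mathbf x_\tau^{\rm T})\mathbf G^{-1}.$$

Closing the sequence into a loop is an old device [Anderson, 1942; Yuan *et al.*, 2004]. Our contribution here is its guarantee.

**Theorem 1.** *Under Eq. (1), $\mathbf A_c$ is stable and*

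$$J^2(\mathbf A_c)-J_l^2\le h(\tau-1-\tau h)J_l^2\le\frac{(\tau-1)^2}{4\tau}J_l^2 .$$

*Proof.* We have $\mathbf G^{-1/2}\mathbf A_c\mathbf G^{1/2}=\mathbf V^{\rm T}\mathbf C\mathbf V$, where $\mathbf C$ is a cyclic permutation matrix and $\mathbf V=\mathbf X^{\rm T}\mathbf G^{-1/2}$ has orthonormal columns. This matrix is a contraction, so $\mathbf A_c$ is stable.

Let $\mathbf g=\mathbf A_l\mathbf x_\tau-\mathbf x_1$. The normal equations read $\mathbf X_1\mathbf X_0^{\rm T}=\mathbf A_l(\mathbf G-\mathbf x_\tau\mathbf x_\tau^{\rm T})$. Hence $\mathbf A_c=\mathbf A_l-\mathbf g\mathbf x_\tau^{\rm T}\mathbf G^{-1}$, and

$$J^2(\mathbf A_c)-J_l^2=\|(\mathbf A_c-\mathbf A_l)\mathbf X_0\|_F^2=h(1-h)\|\mathbf g\|^2 .$$

Let $\mathbf E=\mathbf X_1-\mathbf A_l\mathbf X_0$. Centering gives $\mathbf X_0\mathbf 1=-\mathbf x_\tau$ and $\mathbf X_1\mathbf 1=-\mathbf x_1$, so $\mathbf g=\mathbf E\mathbf 1$. The rows of $\mathbf E$ are orthogonal to those of $\mathbf X_0$. The projection of $\mathbf 1$ onto the row space of $\mathbf X_0$ has squared norm $\mathbf x_\tau^{\rm T}(\mathbf X_0\mathbf X_0^{\rm T})^{-1}\mathbf x_\tau=h/(1-h)$. Therefore

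$$\|\mathbf g\|^2\le\Big(\tau-1-\frac h{1-h}\Big)J_l^2 . \tag{3}$$

This proves the first inequality. Maximizing over $h$ proves the second. □

**Remark 1.** On centered data, CP minimizes the LS objective with the residuals weighted in time by $\mathbf I+\mathbf 1\mathbf 1^{\rm T}$. This weight has condition number $\tau$, and the resulting factor $(\tau+1)^2/(4\tau)$ is the constant of Kantorovich's inequality [Kantorovich, 1948].

**Remark 2.** Every constraint generated by WLS is satisfied by all $\mathbf A$ with $\|\mathbf G^{-1/2}\mathbf A\mathbf G^{1/2}\|_2\le1$. If $\mathbf A_l$ is invertible, $\mathbf A_c$ is therefore feasible for every WLS quadratic program. By convexity of $J$, WLS inherits the bound of Theorem 1 once its stable candidate is changed from the ZP matrix to $\mathbf A_c$.

### 3.2 The Limit Function

For $0\le\alpha<1$ and $0<\beta\le1$, let

$$b_\beta(z)=\frac{z+\beta}{1+\beta z},\qquad d=\frac\beta{1+\beta},$$

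with $b_1\equiv1$. Define

$$\begin{aligned}m(\alpha,\beta)&=-1+\int_{\pi\alpha\le|\theta|\le\pi}(1+\operatorname{Re}b_\beta)\\&=\beta-\alpha(1+\beta)-\frac{1-\beta^2}{\pi\beta}\arg(1+\beta e^{i\pi\alpha}),\end{aligned} \tag{4}$$

and

$$\Gamma(\alpha)=\max_{0<\beta\le1}\ d^2\big(1-m(\alpha,\beta)_+^2\big). \tag{5}$$

The integrand in Eq. (4) lies in $[0,2]$ and has mean $1+\beta$ on the circle. Thus $\beta-2\alpha\le m\le\beta$, and $\Gamma$ is continuous, nondecreasing and at most $1/4$.

**Lemma 1.** *Let $\varphi=(1+\sqrt5)/2$ and $\alpha_*=1-1/\sqrt2$.*

*(a) $\Gamma(0)=\varphi^{-5}\approx0.0902$.*

*(b) $\Gamma(\alpha)>\alpha(1-\alpha)$ for $\alpha<\alpha_*$, with equality instead for $\alpha_*\le\alpha\le1/2$. For $\alpha\ge1/2$, $\Gamma(\alpha)=1/4$.*

*(c) For $\alpha\le1/2$, the maximum in Eq. (5) is attained at some $\beta\ge1/\varphi$ with $m\ge0$.*

*Proof.* On the circle,

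$$\operatorname{Re}b_\beta=\frac{\gamma+\cos\theta}{1+\gamma\cos\theta},\qquad\gamma=\frac{2\beta}{1+\beta^2}.$$

This is nondecreasing in $\beta$ and in $\cos\theta$. Its mean is $\beta$, so $0\le\partial_\beta m\le1$. The logarithmic derivative of the objective in Eq. (5) is

$$\frac2{\beta(1+\beta)}-\frac{2m_+\,\partial_\beta m}{1-m_+^2}. \tag{6}$$

This is positive when $m<0$. Since $m\le\beta$, it is also positive when $\beta^2+\beta<1$. Together with $m(\alpha,1)=1-2\alpha$, this proves (c).

For $\alpha=0$ the objective is $\beta^2(1-\beta)/(1+\beta)$. Its maximum is $\varphi^{-5}$, attained at $\beta=1/\varphi$. This proves (a).

At $\beta=1$ the objective is $\alpha(1-\alpha)$ for $\alpha\le1/2$, and $1/4$ for $\alpha\ge1/2$. If $\alpha\ge\alpha_*$, then $m\le m(\alpha,1)\le\sqrt2-1$. The second term of Eq. (6) is then at most 1, so the maximum is at $\beta=1$. If $0<\alpha<\alpha_*$, Eq. (4) gives $\partial_\beta m(\alpha,1)=1$, so Eq. (6) is negative at $\beta=1$. This proves (b). □

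## 4 The Polar Correction Method

### 4.1 Formulation

Minimum-energy feedback stabilizes a matrix by reflecting its unstable eigenvalues across the unit circle. It has been used for identification in [Tanaka and Katayama, 2005; Jongeneel *et al.*, 2023]. We stop on the circle instead, in the spirit of the unitary perturbations of [Clark, 1972]. The identity behind Lemma 2 is a form of the return-difference identity [Kalman, 1964].

Suppose a real matrix $\mathbf A$ has $k\ge1$ eigenvalues of modulus greater than 1, counted with multiplicity. Choose $\mathbf U_0\in\mathbb R^{k\times n}$ of rank $k$ with $\mathbf U_0\mathbf A=\mathbf M_0\mathbf U_0$, where $\mathbf M_0$ has exactly these eigenvalues. Put

$$\boldsymbol\Sigma=\sum_{j\ge1}\mathbf M_0^{-j}\mathbf U_0\mathbf U_0^{\rm T}(\mathbf M_0^{-j})^{\rm T},\quad \mathbf U=\boldsymbol\Sigma^{-1/2}\mathbf U_0,\quad \mathbf M=\boldsymbol\Sigma^{-1/2}\mathbf M_0\boldsymbol\Sigma^{1/2}.$$

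Then $\mathbf U\mathbf A=\mathbf M\mathbf U$ and $\mathbf M\mathbf M^{\rm T}=\mathbf I+\mathbf U\mathbf U^{\rm T}$. Write the polar decomposition as $\mathbf M=\mathbf N\mathbf O$, with $\mathbf N=(\mathbf I+\mathbf U\mathbf U^{\rm T})^{1/2}$ and $\mathbf O$ orthogonal. Define

$$\operatorname{pc}(\mathbf A)=\mathbf A-\mathbf H\mathbf U,\qquad \mathbf H=\mathbf U^{\rm T}(\mathbf I+\mathbf N)^{-1}\mathbf O. \tag{7}$$

**Lemma 2.** *The matrix $\operatorname{pc}(\mathbf A)$ is stable. Let $\mathbf B=(\mathbf I+\mathbf U^{\rm T}\mathbf U)^{-1/2}$ and $\mathbf D=\mathbf B(\mathbf I+\mathbf B)^{-1}$. For $|z|\le1$,*

$$z\mathbf I-\operatorname{pc}(\mathbf A)=\mathbf F(z)(z\mathbf I-\mathbf A),\qquad \mathbf F=\mathbf D(\mathbf I+\boldsymbol\Theta).$$

*Here $\boldsymbol\Theta$ is analytic on the closed disc and unitary on the circle, and $\boldsymbol\Theta(0)=\mathbf B$. Its entries are polynomials of degree at most $k$ divided by $\det(z\mathbf I-\mathbf M)$. Moreover, $\|\mathbf F(z)\|_2\le1$.*

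*Proof.* Since $\mathbf U\mathbf H=(\mathbf N-\mathbf I)\mathbf O$, we have $\mathbf U\operatorname{pc}(\mathbf A)=\mathbf O\mathbf U$. On the invariant subspace $\ker\mathbf U$, the matrix $\operatorname{pc}(\mathbf A)$ agrees with $\mathbf A$, whose eigenvalues there have modulus at most 1. This proves stability.

The factorization holds with $\mathbf F=\mathbf I+\mathbf H(z\mathbf I-\mathbf M)^{-1}\mathbf U$, because $\mathbf U(z\mathbf I-\mathbf A)=(z\mathbf I-\mathbf M)\mathbf U$. Using $\mathbf U^{\rm T}\mathbf N=\mathbf B^{-1}\mathbf U^{\rm T}$, we get $\mathbf F=\mathbf D(\mathbf I+\boldsymbol\Theta)$ with

$$\boldsymbol\Theta=\mathbf B^{-1}+\mathbf U^{\rm T}\mathbf R\mathbf U,\qquad \mathbf R=\mathbf O(z\mathbf I-\mathbf M)^{-1}=(z\mathbf O^{\rm T}-\mathbf N)^{-1}.$$

This gives the analyticity and the form of the entries. At the origin, $\boldsymbol\Theta(0)=\mathbf B^{-1}-\mathbf B\mathbf U^{\rm T}\mathbf U=\mathbf B$. Expanding the product gives

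$$\boldsymbol\Theta^*\boldsymbol\Theta=\mathbf I+\mathbf U^{\rm T}\big[(\mathbf I+\mathbf N\mathbf R)^*(\mathbf I+\mathbf N\mathbf R)-\mathbf R^*\mathbf R\big]\mathbf U .$$

The bracket vanishes for $|z|=1$, since $\mathbf I+\mathbf N\mathbf R=z\mathbf O^{\rm T}\mathbf R$. Finally, $\|\mathbf D\|_2\le1/2$, and $\|\boldsymbol\Theta\|_2\le1$ on the disc by the maximum principle. □

### 4.2 Algorithm

By Eq. (3), the wrap-around residual $\mathbf g$ can be of order $\sqrt\tau J_l$. We apply Eq. (7) in coordinates that single out its direction.

**Algorithm 1** Learning a stable transition matrix by PC

1. If $\mathbf A_l$ is stable, return $\mathbf A_p=\mathbf A_l$.
2. Set $\mathbf a=\mathbf g/\|\mathbf g\|$, $\lambda=\tau^{1/6}$ and $\mathbf T=\mathbf a\mathbf a^{\rm T}+\lambda(\mathbf I-\mathbf a\mathbf a^{\rm T})$.
3. Return $\mathbf A_p=\mathbf T^{-1}\operatorname{pc}(\mathbf T\mathbf A_l\mathbf T^{-1})\mathbf T$.

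In step 2 we have $\mathbf g\ne\mathbf 0$, since otherwise $\mathbf A_l=\mathbf A_c$ would be stable. The algorithm needs an ordered Schur decomposition, a Lyapunov equation and a few symmetric matrix square roots.

The dimension enters the analysis through the following inequality.

**Lemma 3.** *Let $\psi$ be a ratio of polynomials of degree at most $k$, where $1\le k<\tau$. Suppose that $|\psi|\le1$ on the closed disc and $\psi(0)=\beta\in(0,1]$. Then $\operatorname{Re}\langle\psi\rangle\ge m(k/\tau,\beta)$.*

*Proof.* If $\beta=1$, then $\psi\equiv1$ and the claim is clear. Assume $\beta<1$. Put $\alpha=k/\tau$, $u=1+\operatorname{Re}\psi$, $u_\beta=1+\operatorname{Re}b_\beta$ and $s_0=u_\beta(e^{i\pi\alpha})$.

On the circle, $u-s$ has the sign of a real trigonometric polynomial of degree at most $k$. Hence $\{u>s\}$ is the whole circle or a union of at most $k$ open arcs. An arc of measure $\ell$ contains at least $\tau\ell-1$ points of $\Omega$. So the fraction of $\Omega$ in $\{u>s\}$ is at least the measure of this set minus $\alpha$. Integrating over $0\le s\le s_0$ gives

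$$\langle u\rangle\ge\int\min(u,s_0)-\alpha s_0 .$$

We now use the subordination principle [Littlewood, 1925]. Write $\psi=b_\beta\circ\chi$, where $\chi$ maps the closed disc into itself and $\chi(0)=0$. The superharmonic function $\min(u_\beta,s_0)$ dominates the harmonic extension $v$ of its boundary values. Therefore

$$\int\min(u,s_0)\ge\int v\circ\chi=v(0)=\int\min(u_\beta,s_0).$$

Since $u_\beta$ decreases in $|\theta|$, the last integral is $\alpha s_0+1+m(\alpha,\beta)$. □

**Theorem 2.** *Assume Eq. (1) and $J_l>0$. If $\mathbf A_l$ has $k$ eigenvalues of modulus greater than 1, then $\mathbf A_p$ is stable and*

$$e(\mathbf A_p)\le\tau\,\Gamma(k/\tau)+5\tau^{2/3}.$$

*Proof.* Assume $k\ge1$, and apply Lemma 2 to $\mathbf T\mathbf A_l\mathbf T^{-1}$. Write $(\omega\mathbf I-\mathbf A_l)\hat{\mathbf x}=-\mathbf g+\mathbf r(\omega)$, where $\langle\|\mathbf r\|^2\rangle=J_l^2$. By Eq. (2),

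$$J(\mathbf A_p)=\sigma\big(\mathbf T^{-1}\mathbf F\mathbf T(-\mathbf g+\mathbf r)\big)\le\|\mathbf g\|\,\sigma(\mathbf T^{-1}\mathbf F\mathbf a)+\lambda J_l .$$

Put $f=\mathbf a^{\rm T}\mathbf F\mathbf a$. The component of $\mathbf T^{-1}\mathbf F\mathbf a$ orthogonal to $\mathbf a$ has norm at most $1/\lambda$. With Eq. (3), this yields

$$J(\mathbf A_p)/J_l\le\sqrt{\tau\sigma^2(f)+\tau^{2/3}}+\tau^{1/6}. \tag{8}$$

Let $\delta=\|\mathbf D\mathbf a\|$ and $\psi=\delta^{-1}\mathbf a^{\rm T}\mathbf D\boldsymbol\Theta\mathbf a$. Then $f-\delta\psi$ is constant, and $|\psi|\le1$ on the disc. Put $\beta=\psi(0)$.

The function $s\mapsto s/(1-\sqrt s)=\sum_{j\ge0}s^{1+j/2}$ is convex. Jensen's inequality over the spectrum of $\mathbf D^2$ gives

$$\delta\beta=\mathbf a^{\rm T}\mathbf D^2(\mathbf I-\mathbf D)^{-1}\mathbf a\ge\frac{\delta^2}{1-\delta}.$$

Thus $\beta>0$ and $\delta\le\beta/(1+\beta)$. By Lemma 3,

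$$\sigma^2(f)\le\delta^2\big(1-|\langle\psi\rangle|^2\big)\le\Gamma(k/\tau).$$

Squaring Eq. (8) and using $\Gamma\le1/4$ completes the proof. □

**Remark 3.** Because of its lower-order term, this bound improves on Theorem 1 only for long sequences. Keeping the better of $\mathbf A_c$ and $\mathbf A_p$ gives both guarantees.

## 5 Worst-Case Sequences

### 5.1 Construction

We use sequences whose poles lie very close to chosen roots of unity. A stable fit must place an eigenvalue near each such pole, but inside the closed disc. This confines its residual at that frequency to a half-plane.

Call a function on a subset of $\Omega$ *symmetric* if $w(\bar\omega)=\overline{w(\omega)}$.

**Lemma 4.** *Let $Z\subset\Omega\setminus\{1\}$ be closed under conjugation, with $|Z|\le n$, and put $Y=\Omega\setminus(Z\cup\{1\})$. Let $\xi$ be a symmetric nonvanishing function on $Z$. Let $p_0$ be a real monic polynomial of degree $n-|Z|$ with no zero in $\Omega\setminus\{1\}$.*

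*Then there exist a real monic $q_0$ of the same degree, with all zeros in the closed disc, and a symmetric $w$ on $\Omega$, such that $f=q_0/p_0$ satisfies*

$$w(1)=0,\qquad w=f\ \text{ on }Y,\qquad \operatorname{Re}(w\xi\bar f)\le0\ \text{ on }Z,$$

*and*

$$1+\Pi(n,\tau)\ge\tau\,\frac{|Y|+1}{|Y|}\,\sigma^2(w). \tag{9}$$

*Proof.* Write $[f]$ for $f$ on $\Omega$ with its value at 1 replaced by 0. Let $p$ and $\tilde q$ be real monic polynomials of degree $n$, where $p$ has no zero in $\Omega\setminus\{1\}$. We first find a real monic $q$ of degree $n$, with zeros in the closed disc, such that

$$\sigma^2([q/p])\le(1+\Pi(n,\tau))\,\sigma^2([\tilde q/p]). \tag{10}$$

Let $\mathbf S=\operatorname{diag}(K,\dots,K,1)$, and define a sequence by

$$\hat{\mathbf x}(\omega)=[1/p](\omega)\;\mathbf S\,(1,\omega,\dots,\omega^{n-1})^{\rm T}.$$

It is real and centered. It has rank $n$, because a nonzero polynomial of degree below $n$ cannot vanish on $\Omega\setminus\{1\}$. If $\mathbf C_q$ is the companion matrix of $q$, then Eq. (2) gives $J(\mathbf S\mathbf C_q\mathbf S^{-1})=\sigma([q/p])$.

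Write the best stable matrix as $\mathbf S\tilde{\mathbf A}\mathbf S^{-1}$. Its squared error is at most the right side of Eq. (10). That error equals $K^2\sum_{i<n}J_i^2+J_n^2$, where $J_i^2$ is a strictly convex quadratic function of the $i$-th row of $\tilde{\mathbf A}$, independent of $K$. For $i<n$, it vanishes exactly at the corresponding companion row. As $K\to\infty$, a subsequence of $\tilde{\mathbf A}$ therefore converges to a stable companion matrix $\mathbf C_q$. This proves Eq. (10).

Now let $c=|Y|/(|Y|+1)$, and for small $\delta>0$ take

$$p=p_0\prod_{\omega\in Z}\big(z-\omega(1+\delta\xi(\omega))\big),\qquad \tilde q=p_0\prod_{\omega\in Z}\big(z-\omega(1+c\delta\xi(\omega))\big).$$

As $\delta\to0$, the function $[\tilde q/p]$ tends to $c$ on $Z$ and to 1 on $Y$. Its variance tends to $c/\tau$.

By Eq. (10) and Theorem 1, $[q/p]$ has bounded variance. It vanishes at 1, so it is bounded. Pass to a subsequence on which $[q/p]\to w$ and the zeros of $q$ converge. This gives Eq. (9). The limit of $q$ vanishes on $Z$, so it equals $q_0\prod_{\omega\in Z}(z-\omega)$ for some $q_0$ as in the statement. Hence $w=f$ on $Y$.

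For $\omega\in Z$, choose a zero $\mu$ of $q$ that tends to $\omega$. Then

$$\frac{q(\omega)}{p(\omega)}=\frac{\mu/\omega-1}{\delta\,\xi(\omega)}\,f_\delta,\qquad\text{where } f_\delta\to f(\omega).$$

Since $|\mu|\le1$, we have $\operatorname{Re}(\mu/\omega-1)\le0$. Multiplying by $\xi(\omega)\bar f_\delta$ and passing to the limit gives the half-plane condition. □

### 5.2 Optimality of CP and PC

**Theorem 3.** *If $n$ or $\tau$ is even, then*

$$\frac{n(\tau-1-n)}\tau\le\Pi(n,\tau)\le\frac{(\tau-1)^2}{4\tau}.$$

*In particular, the upper bound is exact when $\tau=2n+1$ and $n$ is even. For every $\tau\ge4$, it is within $1/\tau$ of $\max_n\Pi(n,\tau)$.*

*Proof.* The upper bound is Theorem 1. The parity assumption lets us choose $|Z|=n$ in Lemma 4. Take $p_0=1$ and $\xi=1$.

Then $w=1$ at $y=\tau-1-n$ points, and $\operatorname{Re}w\le0$ at the other $n+1$ points. So $\sigma^2(w)\ge y(n+1)/\tau^2$. Eq. (9) gives

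$$1+\Pi(n,\tau)\ge(y+1)(n+1)/\tau=1+ny/\tau .$$

For the last claim, choose an admissible $n$ within distance 1 of $(\tau-1)/2$. □

**Theorem 4.** *If $\tau\to\infty$ and $n/\tau\to\alpha\in[0,1)$, then*

$$\Pi(n,\tau)/\tau\to\Gamma(\alpha).$$

*In particular, $\Pi(n,\tau)\sim\varphi^{-5}\tau$ whenever $n=o(\tau)$.*

*Proof.* The upper bound follows from Theorem 2, since $\Gamma$ is continuous and nondecreasing. For the lower bound we use Lemma 4. Write $\omega_j=e^{2\pi ij/\tau}$ for $-\tau/2<j\le\tau/2$. The mean $c=\langle w\rangle$ is real. By Eq. (9) and Theorem 1, $\sigma(w)\le1$.

**Case 1: $\alpha\le1/2$.** Fix $\beta\in[3/5,1)$, and put $m=m(\alpha,\beta)$ and $Q=d^2(1-m^2)$. By Lemma 1(c) and continuity in $\beta$, it suffices to prove $\liminf\sigma^2(w)\ge Q$. Define

$$\kappa=\frac1{1+\beta z},\qquad f_\mu=\frac{z+\mu}{z+1/\beta}=1-(1-\beta\mu)\kappa .$$

Note that $f_1=d(1+b_\beta)$. Choose $\iota\in\{0,1\}$ so that $n-1-\iota$ is even. Apply Lemma 4 with

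$$p_0=(z-1)^\iota(z+1/\beta),\qquad Z=\{\omega_j:2\le|j|\le1+\tfrac{n-1-\iota}2\},\qquad\xi=f_1 .$$

*Passage to the limit.* Work along a subsequence that realizes the lower limit, on which $\iota$ is constant and $q_0$ converges.

Suppose $\iota=1$. From $w(1)=0$ and $\sigma(w)\le1$ we get $|w(\omega_1)|\le\sqrt{2\tau}$. Also $\omega_1\in Y$ and $p_0(\omega_1)=O(1/\tau)$. So the limit of $q_0$ vanishes at 1.

For either value of $\iota$, it follows that $f\to f_\mu$ for some $\mu\in[-1,1]$, uniformly on compact subsets of the circle minus $\{1\}$. Since $w=f$ is bounded on an arc around $-1$, the mean $c$ is bounded, and we may assume that it converges.

Let $\mathcal A$ be the arc $|\theta|\le\pi\alpha$. Define $W=f_\mu$ on $\mathcal A^c$. On $\mathcal A$, let $W$ be the point nearest to $c$ in the half-plane $\operatorname{Re}(Wf_1\bar f_\mu)\le0$. This half-plane is

$$(1+\mu)\operatorname{Re}W+(1-\mu)\tan(\theta/2)\operatorname{Im}W\le0 . \tag{11}$$

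Riemann sums on closed arcs avoiding 1 and the endpoints of $\mathcal A$ give

$$\liminf\sigma^2(w)\ge\int|W-c|^2 .$$

*Two estimates.* The function $(\operatorname{Im}\kappa)^2$ has mean $\beta^2/(2(1-\beta^2))$. At least half of its mass lies on the left half of the circle. Hence

$$\int_{\mathcal A^c}(\operatorname{Im}\kappa)^2\ge\frac{\beta^2}{4(1-\beta^2)}\ge d^2\ge\frac9{64},\qquad \int_{\mathcal A}\tan^2\frac\theta2\le\frac2\pi-\frac12<\frac9{64}. \tag{12}$$

If $\mu\le0$, the first estimate already gives $\int|W-c|^2\ge\int_{\mathcal A^c}(\operatorname{Im}f_\mu)^2\ge d^2\ge Q$.

*The case $\mu>0$.* Put $\epsilon=1-\mu$ and $W_1=f_1\mathbf 1_{\mathcal A^c}$. The function $W_1/d-1$ is unimodular with mean $m$. So $W_1$ has mean $c_1=d(1+m)\in[0,\beta]$ and variance $Q$. With $\Delta=W-W_1$,

$$\int|W-c|^2\ge Q+\int\Big(2\operatorname{Re}\big[(\bar W_1-c_1)\Delta\big]+(\operatorname{Im}\Delta)^2\Big). \tag{13}$$

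On $\mathcal A^c$ we have $\Delta=-\epsilon\beta\kappa=\frac{\epsilon\beta}{1-\beta}(W_1-1)$. The integral of $(\bar W_1-c_1)(W_1-1)$ is $Q$ over the circle and $\alpha c_1$ over $\mathcal A$. Its integral over $\mathcal A^c$ is therefore, by Eq. (4),

$$Q-\alpha c_1=c_1(1-\beta)\Big(d-\frac1\pi\arg(\beta+e^{i\pi\alpha})\Big).$$

This is nonnegative, because $d\ge3/8$ and the argument is at most $\arctan(5/3)<\pi/3$. By Eq. (12), $\mathcal A^c$ thus contributes at least $\frac9{64}\epsilon^2\beta^2$ to the integral on the right of Eq. (13).

On $\mathcal A$, Eq. (11) gives $\operatorname{Re}W\le\epsilon\,|\tan(\theta/2)\operatorname{Im}W|$. The integrand there is

$$-2c_1\operatorname{Re}W+(\operatorname{Im}W)^2\ge-\epsilon^2\beta^2\tan^2(\theta/2).$$

By Eq. (12), the two contributions have a nonnegative sum. This finishes Case 1.

**Case 2: $1/2<\alpha<1$.** Fix a small $\epsilon>0$ with $\alpha+2\epsilon<1$. Let

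$$Z'=\{\omega_j: j\text{ even},\ |j|\le(\tfrac12-\epsilon)\tau\}.$$

Apply Lemma 4 with $Z=Z'\setminus\{1\}$, $\xi=1$ and $p_0=z^\nu$, where $\nu=n-|Z|$. For large $\tau$ we have $0\le\nu\le(\frac12-\epsilon)\tau$. Write $f=1+u$ with $u=\sum_{l=1}^\nu u_lz^{-l}$. Then $\langle u\rangle=0$ and $\|u\|^2:=\langle|u|^2\rangle=\sum u_l^2$.

*The sets $Y$ and $Z'$ sample $u$ almost equally.* Choose a smooth function $0\le\eta\le1$, compactly supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac12+\epsilon,\frac12-\epsilon]$. Put $\chi(\omega_j)=(-1)^j\eta(j/\tau)$.

For $|l|\le\nu$, the number $-\omega_1^l$ stays bounded away from 1. Summing by parts twice gives $\langle\chi\,\omega^l\rangle=O(\tau^{-2})$ uniformly in these $l$. Consequently,

$$\langle\chi u\rangle=o(1)\|u\|,\qquad\langle\chi|u|^2\rangle=o(1)\|u\|^2 .$$

Let $s_Z=\langle\mathbf 1_{Z'}|u|^2\rangle$ and $s_Y=\langle\mathbf 1_Y|u|^2\rangle$, so that $s_Z+s_Y=\|u\|^2$. Since $\chi\ge\mathbf 1_{Z'}-\mathbf 1_Y$, we have $s_Z\le s_Y+o(1)\|u\|^2$. Also, $\mathbf 1_Y=(1-\chi)/2$ outside a fraction $2\epsilon+o(1)$ of $\Omega$. For large $\tau$, these two facts give

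$$s_Y-\tfrac12s_Z\ge\tfrac15\|u\|^2,\qquad|\langle\mathbf 1_Yu\rangle|\le\sqrt{3\epsilon}\,\|u\| . \tag{14}$$

*Conclusion.* If $|u|<1$, then $\operatorname{Re}f>0$ and $\cos^2(\arg f)\ge1-|u|^2$. The half-plane condition and $w(1)=0$ therefore give $|w-c|^2\ge c_+^2(1-|u|^2)_+$ on $Z'$. It follows that

$$|w-c|^2\ge\min(c_+^2,\tfrac12)-\tfrac12|u|^2\quad\text{on }Z'.$$

On $Y$ we have $w-c=1-c+u$. Averaging over $\Omega$ and using Eq. (14),

$$\begin{aligned}\sigma^2(w)&\ge\langle\mathbf 1_Y\rangle(1-c)^2+\langle\mathbf 1_{Z'}\rangle\min(c_+^2,\tfrac12)+\tfrac15\|u\|^2-2\sqrt{3\epsilon}\,|1-c|\,\|u\|\\&\ge(\tfrac12-15\epsilon)\big[(1-c)^2+\min(c_+^2,\tfrac12)\big].\end{aligned}$$

The bracket is at least $1/2$. Letting $\epsilon\to0$ gives the lower bound $1/4=\Gamma(\alpha)$. □

### 5.3 Comparisons with Earlier Methods

Consider the centered sequence

$$\mathbf X=\begin{pmatrix}3K&-K&K&-3K\\-1&1&-3&3\end{pmatrix}.$$

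Here $h=1/2$, so Theorem 1 gives $e(\mathbf A_c)\le1/2$ for every $K>0$.

**Proposition 1.** *As $K\to\infty$, the smallest normalized error of a stable matrix tends to infinity within each of the following classes:*

*(a) the DWLS matrices, which include ZP and BN;*

*(b) the matrices with the eigenvectors of $\mathbf A_l$, which include spectral clipping;*

*(c) the matrices with $\|\mathbf A\|_2\le1$, as in LB-1.*

*Proof.* Write $\mathbf A=\mathbf S\tilde{\mathbf A}\mathbf S^{-1}$ with $\mathbf S=\operatorname{diag}(K,1)$. Direct calculation gives

$$\tilde{\mathbf A}_l=\begin{pmatrix}0&1\\1/9&-10/9\end{pmatrix},\qquad J_l^2=\frac{32}9,\qquad\rho(\mathbf A_l)=\frac{5+\sqrt{34}}9>1 .$$

The error of the first row is multiplied by $K^2$. If $e(\mathbf A)$ stays bounded along a sequence $K\to\infty$, the first row of $\tilde{\mathbf A}$ must tend to $(0,1)$. This is impossible in class (c), where $|K\tilde A_{12}|\le1$.

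A DWLS matrix is $\mathbf A_l$ times a matrix whose eigenvectors are $\mathbf x_\tau$ and a vector $\mathbf G^{-1}$-orthogonal to it. In the rescaled coordinates, these eigenvectors are $(1,\mp1)^{\rm T}$. Thus classes (a) and (b) consist, respectively, of the matrices

$$\tilde{\mathbf A}=\tilde{\mathbf A}_l\begin{pmatrix}s&t\\t&s\end{pmatrix}\qquad\text{and}\qquad\tilde{\mathbf A}=t\mathbf I+s\tilde{\mathbf A}_l .$$

In both cases the first row is $(t,s)$. Bounded error forces $\tilde{\mathbf A}\to\tilde{\mathbf A}_l$, which contradicts stability. □

## 6 Conclusion

Subtracting the mean makes the price of stability finite. We determined its maximum over $n$ to within $1/\tau$, and its leading asymptotics for every limiting ratio $n/\tau<1$. Two non-iterative estimators attain these worst-case values. The results concern one-step training error under the constraint $\rho\le1$, and they do not imply that CP or PC is optimal on a given sequence. The exact value of $\Pi(n,\tau)$ for general finite $n$ and $\tau$ remains open.
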